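\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{\bf The Sample Complexity of Learning Acceptance Regions for Many
Separable Classes,\\ Jointly and in Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Set-valued classifiers are often trained one class at a time, each
acceptance region being learned from its own class and an unlabeled test
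sample. We determine what this costs when $K$ classes, in unrestricted
dimension, are separated with unit margin by Gaussian kernel scores of norm at
most $s$. The goal is an expected prediction set size of at most $L$, with
miscoverage at most $\gamma$ in every class. For a fixed integer $L$,
$\gamma\le1/(4L+4)$, large $K$ and $s^2\gtrsim\log K$, the minimax number of
observations per class is of order $s^2K^{1/L}/\gamma$. It is attained by a
cascade of perceptrons that uses no test data and has distribution-free
coverage. In contrast, for $\gamma\le1/8$, $L\le K/32$ and
$s^2\gtrsim L+\log K$, every class-by-class method, including the Generalized
Prediction Set method of Wang and Qiao, needs order $s^2K/(L\gamma)$
observations per class, however large the test sample is. This is tight up to a
logarithmic factor when $L\ge2$ and enough test data are available. For
suitable $K$, $s$ and sample sizes, an exponential gap in set size remains even
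if the test distribution is known, balanced and free of anomalies.
\end{abstract}

\section{Introduction}

A set-valued classifier reports every label that it cannot rule out. It is
described by one acceptance region per class. Each region must contain most of
its own class, and the expected number of reported labels, called the
ambiguity, should be small \citep{lei2014,sadinle2019}. This is a demanding
goal when there are many classes, because no class may be sacrificed for the
sake of the others.

\citet{wang2022} proposed the Generalized Prediction Set (GPS) method for this
problem, allowing the test distribution to have new class proportions and
anomalies. The ambiguity is a sum over the classes, so the population problem
splits exactly into $K$ subproblems. GPS solves the $k$th of them with a kernel
machine that sees only the sample from class $k$ and the unlabeled test sample.
The $K$ machines run in parallel, and the estimation error bound given for each
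of them does not involve $K$. The methods of \citet{hechtlinger2018} and
\citet{guan2022} are also trained class by class. We call such methods
\emph{one-versus-test}.

How far can one get by improving the loss, the kernel, the feature selection or
the calibration inside each subproblem? And how far can any method get? We
answer both questions in the standard large-margin model, where the true class
wins by a unit margin among $K$ Gaussian kernel scores of norm at most $s$, and
the dimension is unrestricted. Here the population problem is solved with a
single label, so all further ambiguity is the price of learning.

This article has three contributions. First, we find the minimax sample size.
Ambiguity $L$ with class-specific miscoverage $\gamma$ takes order
\[
 s^2K^{1/L}/\gamma
\]
observations per class, up to a factor of order $L$ in either direction. The
lower bound assumes $K\ge2^{L+1}$, $s^2\gtrsim L^2\log K$ and
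$\gamma\le1/(4L+4)$, and the upper bound is attained in polynomial time. Second,
for $K\ge32L$, $s^2\gtrsim L+\log K$ and $\gamma\le1/8$, every one-versus-test
method needs order
\[
 s^2K/(L\gamma)
\]
observations per class. For $L\ge2$ and enough test data this is attained up to
a logarithmic factor. Allowing $L$ labels therefore replaces $K$ by its $L$th
root under joint training, but only divides it by $L$ under parallel training.
The lower bound extends to machines that read other classes and exchange
messages. Finally, we construct an example with a known, balanced,
anomaly-free test distribution in which the ambiguity of every one-versus-test
method is exponentially larger than that of joint training.

Section~\ref{sec:prelim} reviews earlier work, and Section~\ref{sec:method}
describes the model and two procedures. The results are stated in
Section~\ref{sec:theory} and discussed in Section~\ref{sec:conclusion}.
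Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We recall the two lines of research closest to ours.

\subsection{Set-valued classification}

Let $P_k$ be the distribution of class $k\in[K]$ on $\R^p$, and let $Q$ be the
distribution of a test point. Estimated regions $\hC_1,\dots,\hC_K$ define the
classifier $\hat\phi(x)=\{k:x\in\hC_k\}$. Its miscoverage rates and its
ambiguity are
\[
 \cR_k^+=1-P_k(\hC_k),\qquad
 \cA=\int|\hat\phi(x)|\,dQ(x)=\sum_{k=1}^KQ(\hC_k).
\]
\citet{lei2014} and \citet{sadinle2019} identified the optimal regions and
analyzed plug-in estimates. For two classes and a VC class of regions,
\citet{kalan2026} found the minimax excess ambiguity up to logarithmic factors.
\citet{ding2023} addressed class-specific coverage with many classes by pooling
similar classes in the calibration of a given score. Our question concerns the
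dependence on $K$ when the scores themselves must be learned.

Bounded prediction sets are also studied under the name of list learning
\citep{charikar2023,pabbaraju2026}, and \citet{moran2023} gave a list version of
the perceptron. There the error is aggregated over the classes. Under such a
criterion our model is easy: the multiclass perceptron \citep{crammer2003}
reaches average error $\gamma$ with one label from $O(Ks^2/\gamma)$ observations
in total. The growth of the per-class sample size with $K$ is caused by the
class-specific requirement.

\subsection{Learning with many classes}

\citet{rifkin2004} argued from experiments that one-versus-all Gaussian kernel
machines are as accurate as jointly trained ones. \citet{daniely2012} proved
that linear one-versus-all rules need an embedding of dimension
$\widetilde\Omega(pK)$ to match the multiclass linear rules on $\R^p$.
\citet{beygelzimer2019} constructed a kernel that turns multiclass separability
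into one-versus-all separability with a much smaller margin. These results are
about particular hypothesis spaces and single labels. Our lower bounds restrict
only the data that a machine sees. They allow arbitrary regions, unlimited
computation and many labels.

Class-specific coverage is also related to collaborative learning, where a
binary concept must be learned accurately under each of $K$ distributions. The
idea of retiring the distributions that are already served and retraining on the
others is due to \citet{blum2017}, and our cascade uses it.
\citet{haghtalab2025} showed that $r$ rounds of adaptive sampling lead to an
overhead $K^{\Theta(1/r)}$, with an exponent between $1/r$ and $2/r$. Their hard
instance, like our tree below, has geometrically spaced levels of difficulty. In
our problem sampling is not adaptive, the resource is the size of the prediction
set, and the exponent is determined exactly.

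\section{Methodology}\label{sec:method}

We first specify the model and the competing families of procedures. We then
describe one procedure from each family.

\subsection{Overview of the problem}

We observe $n\ge1$ labeled points from each of $P_1,\dots,P_K$ and $m\ge1$
unlabeled points from $Q$, all independent. Fix any bandwidth $\sigma>0$. Let
$\mathcal H$ be the reproducing kernel Hilbert space of
$\kappa(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$, and write $\Phi(x)=\kappa(x,\cdot)$.
Throughout, $K\ge2$, $s\ge1$, $0<\gamma<1$, and $L$ is a positive integer.

\begin{assumption}\label{as:shift}
$Q=\sum_{k=0}^K\pi_kP_k$ for some probability vector $(\pi_0,\dots,\pi_K)$ and
some anomaly distribution $P_0$.
\end{assumption}

\begin{assumption}\label{as:margin}
There are $g_1,\dots,g_K\in\mathcal H$ with $\|g_k\|\le s$ such that, for all
$j\ne k$, $g_k(X)\ge g_j(X)+1$ almost surely under $P_k$.
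\end{assumption}

Assumption~\ref{as:shift} is the sampling model of \citet{wang2022}. Let
$\cM(K,s)$ be the set of problems $(P_1,\dots,P_K,Q)$, in any dimension, that
satisfy both assumptions. A possibly randomized procedure is \emph{valid} if
\begin{equation}\label{eq:valid}
 \E\,\cR_k^+\le\gamma\qquad\text{for every $k\in[K]$ and every problem in }\cM(K,s).
\end{equation}
This is the guarantee provided by class-wise conformal calibration. A guarantee
$\PP(\cR_k^+>\gamma)\le\zeta$ implies \eqref{eq:valid} at level $\gamma+\zeta$,
so our lower bounds apply to it at that level.

A procedure is \emph{$(\ell,b)$-local}, for integers $\ell\ge1$ and $b\ge0$, if
each $\hC_k$ is a function of the following inputs:
\begin{itemize}
\item at most $\ell$ labeled observations, from any classes, whose indices are
fixed in advance and may depend on $k$;
\item the entire test sample and the random numbers of the procedure;
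\item a message $\hat\omega_k\in\{0,1\}^b$, which may be any function of all the
data.
\end{itemize}
It is \emph{one-versus-test} if $b=0$ and the labeled observations are those of
class $k$. GPS is one-versus-test, with or without feature selection and
conformal calibration, when it is tuned class by class. If all the data are used
to select one of $2^b$ common tuning values, it is $(n,b)$-local. Rules that
compare the scores of all classes at prediction time are in general not local
with small $\ell$ and $b$.

\subsection{A cascade of perceptrons}\label{sec:cascade}

Suppose that $B=\lfloor\gamma(n+1)/L\rfloor\ge1$. Each class occupies one of the
levels $1,\dots,L+1$ and starts at level $1$. For each $t\le L$ and $k\in[K]$ we
keep a function $f_{t,k}\in\mathcal H$, initially zero. The \emph{winner} of a
nonempty level $t\le L$ at $x$ is the class currently at that level with the
largest $f_{t,k}(x)$, with ties going to the smallest index. The set
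$\hat\phi(x)$ consists of these winners and of all classes at level $L+1$.

Order the training points by class, and within each class by index. While some
training point is not covered by $\hat\phi$, repeat the following steps.
\begin{enumerate}
\item Take the first uncovered point $x$. Let $k$ be its class, $t$ the level of
$k$, and $j$ the winner of level $t$ at $x$.
\item Add $\Phi(x)$ to $f_{t,k}$, subtract it from $f_{t,j}$, and charge this
update to class $k$.
\item If class $k$ has now been charged $B$ times at level $t$, move it to level
$t+1$.
\end{enumerate}
A difficult class thus moves to a level where it has fewer rivals. The procedure
needs neither $s$ nor the test sample.

\subsection{A one-versus-test procedure}\label{sec:poly}

For $2\le L\le K$, let $r=\lceil2K/L\rceil-1$. The candidates for class $k$ are
the sets
\begin{equation}\label{eq:poly}
 \bigcap_{t=1}^r\Big\{x:\sum_{i=1}^{\lfloor16s^2\rfloor}\alpha_{ti}\,\kappa(y_{ti},x)>1\Big\},
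 \qquad\alpha_{ti}\in\{-1,0,1\},
\end{equation}
where each $y_{ti}$ is a class-$k$ training point or a test point. Among the
candidates that contain all class-$k$ training points, let $\hC_k$ be one that
contains the fewest test points. If there is none, let $\hC_k=\R^p$. This
exhaustive search serves only to show that our lower bound is nearly attained.

\section{Statistical learning theory}\label{sec:theory}

Below, $C$ and $c$ denote sufficiently large and sufficiently small positive
absolute constants. We begin with unrestricted procedures.

\begin{theorem}\label{thm:cascade}
Let $\gamma(n+1)\ge L$. The cascade has the following properties.\\
(1) For arbitrary $P_1,\dots,P_K$, it stops after at most $\gamma K(n+1)$
updates, and $\E\,\cR_k^+\le\gamma$ for every $k$.\\
(2) Under Assumption~\ref{as:margin}, if $n\ge3Ls^2K^{1/L}/\gamma$, then almost
surely $|\hat\phi(x)|\le L$ for all $x$.
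\end{theorem}

Since the size bound is pointwise, it holds for every test distribution.
Theorem~\ref{thm:tree} shows that the exponent $1/L$ cannot be improved, even if
the size is controlled only on average and test data are available.

\begin{theorem}\label{thm:tree}
Let $K\ge2^{L+1}$, $s^2\ge CL^2\log K$, $1/(L+1)\le\varepsilon\le1/2$ and
$\gamma\le\varepsilon/4$. Suppose that
\[
 n\le c\,\varepsilon s^2K^{1/L}/\gamma .
\]
Then, for every $m$, every valid procedure has
$\E\,\cA>(1-\varepsilon)(L+1)$ on some problem in $\cM(K,s)$ with $\pi_0=0$. If
in addition $m\le Kn$ and $K=1+q+\dots+q^L$ for an integer
$q\ge16/\varepsilon$, one can take $\pi_1=\dots=\pi_K$.
\end{theorem}

Take $\varepsilon=1/(L+1)$. Under the conditions of Theorem~\ref{thm:tree}, the
least $n$ at which a valid procedure can guarantee $\E\,\cA\le L$ then lies
between
\[
 \frac{c}{L+1}\cdot\frac{s^2K^{1/L}}{\gamma}
 \qquad\text{and}\qquad
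 \Big\lceil3L\cdot\frac{s^2K^{1/L}}{\gamma}\Big\rceil .
\]
In the proof, the classes are the nodes of a tree of height $L$. Each internal
class hides a small part of its mass among the points of the leaves below it. It
can hide more points than it can sample, because the cost in norm is shared by
its descendants. A typical point of a leaf must then be accepted by almost all
of its ancestors.

We next turn to parallel training.

\begin{theorem}\label{thm:local}
Let $K\ge32L$, $s^2\ge C(L+\log K)$ and $\gamma\le1/8$. Suppose that
\[
 \gamma\ell+b\le c\,s^2K/L .
\]
Then, for every $m$, every valid $(\ell,b)$-local procedure has $\E\,\cA>L$ on
some problem in $\cM(K,s)$ with $\pi_0=0$. If $m\le\ell$, one can take
$\pi_1=\dots=\pi_K$.
\end{theorem}

In particular, a one-versus-test procedure needs $n>cs^2K/(L\gamma)$. This does
not conflict with Theorem~2 of \citet{wang2022}, which compares the estimate
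with the best member of the chosen hypothesis space. It shows that below this
sample size no hypothesis space makes the approximation and estimation errors
small together.

Theorem~\ref{thm:local} also limits how well the labeled data can be divided
among machines. For $L=\lceil\log_2K\rceil$, the cascade reads
$O(Ks^2\log K/\gamma)$ labeled points in total. Without messages, some single
machine of a local procedure must read a fraction of order $1/\log^2K$ of this
number. The next theorem shows that reading other classes does not reduce the
required $\ell$ by more than a logarithmic factor.

\begin{theorem}\label{thm:poly}
Let $2\le L\le K$ and $\Lambda=32(s^2K/L)\log(2n+2m+1)$. If $n\ge3\Lambda/\gamma$
and $m\ge12K\Lambda/L$, then the procedure of Section~\ref{sec:poly} is valid and
has $\E\,\cA\le L$ on every problem in $\cM(K,s)$.
\end{theorem}

Surplus observations can be discarded. Hence, given enough test data, order
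$s^2K\log(Ks/\gamma)/(L\gamma)$ observations per class suffice. We can also
compare the two families at a common sample size.

\begin{corollary}\label{cor:gap}
Let $\rho=n\gamma/s^2$. Suppose that $K\ge C$, $s^2\ge C\log^3K$, $\gamma\le1/8$
and $\log^2K\le\rho\le K$. For every $m$,
\[
 \frac{\log K}{4\log\rho}\le\inf_{\text{\rm valid}}\ \sup_{\cM(K,s)}\E\,\cA
 \le\frac{4\log K}{\log\rho},
 \qquad
 \inf_{\substack{\text{\rm valid}\\ \text{\rm one-versus-test}}}\ \sup_{\cM(K,s)}\E\,\cA
 \ge c\min\Big\{s^2,\frac K\rho\Big\}.
\]
\end{corollary}

For example, let $s^2=K$ and $\rho=\log^2K$. Joint training returns order
$\log K/\log\log K$ labels, while every valid one-versus-test method returns at
least order $K/\log^2K$ in the worst case.

When $m$ is large, the example behind Theorem~\ref{thm:local} makes half of the
classes rare in the test distribution. Our last result shows that an exponential
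gap does not require this.

\begin{theorem}\label{thm:known}
Let $K=q^h$ for integers $q\ge2$ and $h\ge1$. Let $s\ge6h$ and
$n\le qs^2/(108h^2)$. There is a distribution $Q$ such that every valid
one-versus-test procedure, even one that knows $Q$, has
\[
 \E\,\cA\ge(1-\gamma)^2(6/5)^h
\]
on some problem in $\cM(K,s)$ with test distribution
$Q=K^{-1}\sum_{k=1}^KP_k$.
\end{theorem}

For $q\ge Ch^6/\gamma^2$, Theorem~\ref{thm:known} applies to
$n=\lceil6hs^2\sqrt q/\gamma\rceil$. At this sample size the cascade returns at
most $2h$ labels, by Theorem~\ref{thm:cascade}.

\section{Conclusion}\label{sec:conclusion}

Splitting the ambiguity into $K$ one-versus-test problems loses nothing at the
population level, but it can lose much with finite samples. For separable
classes, in the parameter ranges stated above, it changes the dependence of the
per-class sample size on $K$ from $K^{1/L}$ to $K/L$. No improvement inside the
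subproblems removes this gap, whereas a simple joint procedure attains the
optimal exponent.

The lower bounds are worst-case statements in high dimension, and they carry over
to any larger model. The upper bounds on the ambiguity assume separability. They
allow anomalies in the test data but give no guarantee on the rate of anomaly
detection. We have not determined the one-versus-test sample complexity for $L$
much larger than $s^2$, nor whether the logarithm in Theorem~\ref{thm:poly} is
necessary.

\begin{thebibliography}{99}

\bibitem[Beygelzimer et~al.(2019)]{beygelzimer2019}
Beygelzimer, A., P\'al, D., Sz\"or\'enyi, B., Thiruvenkatachari, D., Wei, C.-Y.,
and Zhang, C. (2019), ``Bandit multiclass linear classification: Efficient
algorithms for the separable case,'' in \textit{International Conference on
Machine Learning}.

\bibitem[Blum et~al.(2017)]{blum2017}
Blum, A., Haghtalab, N., Procaccia, A.~D., and Qiao, M. (2017), ``Collaborative
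PAC learning,'' in \textit{Advances in Neural Information Processing Systems}.

\bibitem[Charikar and Pabbaraju(2023)]{charikar2023}
Charikar, M. and Pabbaraju, C. (2023), ``A characterization of list
learnability,'' in \textit{ACM Symposium on Theory of Computing}.

\bibitem[Crammer and Singer(2003)]{crammer2003}
Crammer, K. and Singer, Y. (2003), ``Ultraconservative online algorithms for
multiclass problems,'' \textit{Journal of Machine Learning Research}, 3,
951--991.

\bibitem[Daniely et~al.(2012)]{daniely2012}
Daniely, A., Sabato, S., and Shalev-Shwartz, S. (2012), ``Multiclass learning
approaches: A theoretical comparison with implications,'' in \textit{Advances in
Neural Information Processing Systems}.

\bibitem[Ding et~al.(2023)]{ding2023}
Ding, T., Angelopoulos, A.~N., Bates, S., Jordan, M.~I., and Tibshirani, R.~J.
(2023), ``Class-conditional conformal prediction with many classes,'' in
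\textit{Advances in Neural Information Processing Systems}.

\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht1989}
Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989), ``A general
lower bound on the number of examples needed for learning,'' \textit{Information
and Computation}, 82, 247--261.

\bibitem[Freund and Schapire(1999)]{freund1999}
Freund, Y. and Schapire, R.~E. (1999), ``Large margin classification using the
perceptron algorithm,'' \textit{Machine Learning}, 37, 277--296.

\bibitem[Guan and Tibshirani(2022)]{guan2022}
Guan, L. and Tibshirani, R. (2022), ``Prediction and outlier detection in
classification problems,'' \textit{Journal of the Royal Statistical Society,
Series B}, 84, 524--546.

\bibitem[Haghtalab et~al.(2025)]{haghtalab2025}
Haghtalab, N., Montasser, O., and Qiao, M. (2025), ``Sample-adaptivity tradeoff
in on-demand sampling,'' \textit{arXiv:2511.15507}.

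\bibitem[Hechtlinger et~al.(2018)]{hechtlinger2018}
Hechtlinger, Y., P\'oczos, B., and Wasserman, L. (2018), ``Cautious deep
learning,'' \textit{arXiv:1805.09460}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random
variables,'' \textit{Journal of the American Statistical Association}, 58,
13--30.

\bibitem[Kalan et~al.(2026)]{kalan2026}
Kalan, M.~M., Deng, Y., and Hamidi, S. (2026), ``Classification with abstention
under class-conditional error constraints,'' \textit{arXiv:2609.22632}.

\bibitem[Lei(2014)]{lei2014}
Lei, J. (2014), ``Classification with confidence,'' \textit{Biometrika}, 101,
755--769.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
Littlestone, N. and Warmuth, M.~K. (1986), ``Relating data compression and
learnability,'' Technical report, University of California, Santa Cruz.

\bibitem[Moran et~al.(2023)]{moran2023}
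Moran, S., Sharon, O., Tsubari, I., and Yosebashvili, S. (2023), ``List online
classification,'' in \textit{Conference on Learning Theory}.

\bibitem[Pabbaraju(2026)]{pabbaraju2026}
Pabbaraju, C. (2026), ``The optimal sample complexity of multiclass and list
learning,'' \textit{arXiv:2604.24749}.

\bibitem[Rifkin and Klautau(2004)]{rifkin2004}
Rifkin, R. and Klautau, A. (2004), ``In defense of one-vs-all classification,''
\textit{Journal of Machine Learning Research}, 5, 101--141.

\bibitem[Sadinle et~al.(2019)]{sadinle2019}
Sadinle, M., Lei, J., and Wasserman, L. (2019), ``Least ambiguous set-valued
classifiers with bounded error levels,'' \textit{Journal of the American
Statistical Association}, 114, 223--234.

\bibitem[Wang and Qiao(2022)]{wang2022}
Wang, Z. and Qiao, X. (2022), ``Learning acceptance regions for many classes
with anomaly detection,'' \textit{arXiv:2209.09963}.

\end{thebibliography}

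\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Part (1) adapts the leave-one-out argument of Vapnik and Chervonenkis
\citep[see][]{freund1999}. Part (2) uses the usual perceptron potential.

(1) A class that has been charged $LB$ times is at level $L+1$, where all its
points are covered. Hence each class is charged at most $LB\le\gamma(n+1)$ times.
The procedure therefore stops as claimed, with all training points covered.

Fix $k$. Run the procedure, with the same $B$, on data in which class $k$ has
$n+1$ independent points $X_1,\dots,X_{n+1}$. Suppose that $X_i$ is never used in
an update. Deleting it does not change the first uncovered point at any step. The
run without $X_i$ thus returns the same classifier, which covers $X_i$. So there
are at most $LB$ indices $i$ for which the run without $X_i$ fails to cover
$X_i$. Each of these $n+1$ failure events has probability $\E\,\cR_k^+$. It
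follows that $\E\,\cR_k^+\le LB/(n+1)\le\gamma$.

(2) Let $A_t$ be the set of classes that ever occupy level $t$. For $t\le L$, let
$M_t$ be the number of updates at that level. Each such update increases
$\sum_{k\in A_t}\langle f_{t,k},g_k\rangle$ by $g_k(x)-g_j(x)\ge1$. It changes
$\sum_{k\in A_t}\|f_{t,k}\|^2$ by $2\{f_{t,k}(x)-f_{t,j}(x)\}+2\le2$. The
Cauchy--Schwarz inequality gives $M_t\le\sqrt{2M_t}\,s\sqrt{|A_t|}$, and so
\[
 B|A_{t+1}|\le M_t\le2s^2|A_t|.
\]
Since $B\ge\lfloor3s^2K^{1/L}\rfloor>2s^2K^{1/L}$, we obtain
$|A_{L+1}|\le K(2s^2/B)^L<1$. Thus level $L+1$ is empty, and $\hat\phi(x)$
consists of at most $L$ winners.
\end{proof}

The lower bounds are built from linear scores. Lemma~\ref{lem:embed} transfers
them to the Gaussian kernel.

\begin{lemma}\label{lem:embed}
For $\xi$ in the unit ball of $\R^{p-1}$, let
$\tilde\xi=(\xi,\sqrt{1-\|\xi\|^2})$ and $x(\xi)=\sigma\tilde\xi/\sqrt2$. For
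every $w\in\R^{p-1}$ there is $g\in\mathcal H$ with $\|g\|^2\le3\|w\|^2$ and
$g(x(\xi))=w^\top\xi$ for all such $\xi$.
\end{lemma}

\begin{proof}
We have
$\kappa(x(\xi),x(\xi'))=e^{-1}\sum_{t\ge0}(\tilde\xi^\top\tilde\xi')^t/t!$, and
every term is a positive semidefinite kernel. Keeping only $t=1$ gives
$\|\sum_i\alpha_i\Phi(x(\xi_i))\|^2\ge e^{-1}\|\sum_i\alpha_i\xi_i\|^2$. Hence
$\sum_i\alpha_i\Phi(x(\xi_i))\mapsto\sum_i\alpha_iw^\top\xi_i$ is a well-defined
linear functional of norm at most $\sqrt e\,\|w\|$. Let $g$ be its Riesz
representer.
\end{proof}

\noindent\textbf{A common construction.}
Theorems~\ref{thm:tree} and~\ref{thm:local} use random problems of the same form.
As in \citet{ehrenfeucht1989}, a mass of order $\gamma$ (or $\gamma/\varepsilon$)
is spread over more points than the sample can visit.

There is a finite set of \emph{sites}, divided into \emph{pools}. Site $i$ has a
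random \emph{mark} $\theta_i$. The marks are independent, and identically
distributed within each pool. Independently of the marks, the sites receive
\emph{addresses} $a_i\in\{1,2,\dots\}$ by a uniformly random numbering of all the
sites. The pool and the mark of site $i$ determine a vector $u_{a_i}\in\R^K$,
called its \emph{drop}. One pool is \emph{ordinary}; its marks are trivial and
its drops are zero. There is also an address $0$, which belongs to no site and
has $u_0=0$.

Put $\tau^2=s^2/12$. A \emph{tag} is a vector $z\in\R^K$ with $\|z\|\le\tau$. Let
$x(a,z)$ be the point of Lemma~\ref{lem:embed} with $\xi=(e_a,z/\tau)/\sqrt2$,
where $e_a$ is a coordinate vector. Applying the lemma to
$w_k=\sqrt2\,(-(u_{a,k})_a,\tau e_k)$ gives scores with
\begin{equation}\label{eq:scores}
 \big(g_k(x(a,z))\big)_{k\in[K]}=z-u_a,\qquad
 \|g_k\|^2\le6(\tau^2+U_k),\qquad U_k=\sum_au_{a,k}^2 .
\end{equation}
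Call the problem \emph{good} if $U_k\le\tau^2$ for all $k$. In that case
$\|g_k\|\le s$. The \emph{prototype} of class $k$ is $x(0,e_k)$, where class $k$
wins with unit margin.

If $Z$ is a sum of independent variables in $[0,v]$ and $\E Z\le\mu$, then
$\E e^{Z/v}\le e^{2\mu/v}$, so that
\begin{equation}\label{eq:chernoff}
 \PP(Z\ge2\mu+vt)\le e^{-t}.
\end{equation}
Each $U_k$ is a sum of independent terms, one for each site. A union bound gives
\begin{equation}\label{eq:good}
 \PP(\text{not good})\le\frac1{16K}\quad\text{if, for all $a$ and $k$, }
 \E U_k\le\frac{s^2}{48}\text{ and }u_{a,k}^2\le\frac{s^2}{24\log(16K^2)} .
\end{equation}
Since $\cA\le K$, the problems that are not good then contribute at most $1/16$
to the average of $\E\,\cA$ over the random problem.

Every observation will be generated in two steps. First we make random choices
that are independent of all marks and addresses. They include the class, for a
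test point, and at most one site to \emph{visit}. The observation is then a
function of these choices and of the address and mark of the visited site. The
\emph{record} $\cT$ of a fixed set of observations consists of their choices, the
addresses and marks of the sites they visit, and the random numbers of the
procedure. Given $\cT$, the marks of the unvisited sites keep their original
joint law. Independently of these marks, the unvisited sites receive the unused
positive addresses in uniformly random order. The ordinary pool will be large
enough that some address is unused.

\begin{lemma}\label{lem:fresh}
Consider a pool of $N$ sites, of which a fraction $V$ is visited in $\cT$. For
$\omega\in\{0,1\}^b$, let $F_\omega(a,\theta)\in[0,1]$ be a function determined
by $\cT$. Let $\bar F_\omega$ be its mean when $a$ is a uniform unused address
and $\theta$ is an independent mark from the law of the pool. For every random
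$\hat\omega\in\{0,1\}^b$,
\[
 \E\Big[\frac1N\sum_{i\in\text{\rm pool}}F_{\hat\omega}(a_i,\theta_i)\Big]
 \ge\E\big[(1-V)\bar F_{\hat\omega}\big]-\sqrt{\frac b{2N}} .
\]
\end{lemma}

\begin{proof}
Condition on $\cT$. Let $S_\omega$ be the sum of
$\bar F_\omega-F_\omega(a_i,\theta_i)$ over the $N'=(1-V)N$ unvisited sites of
the pool. For $\lambda>0$, put
$\varphi(a)=\E_\theta\exp[\lambda\{\bar F_\omega-F_\omega(a,\theta)\}]$. Then
$\E e^{\lambda S_\omega}$ is the average of $\prod_{a\in I}\varphi(a)$ over the
sets $I$ of $N'$ unused addresses. By Maclaurin's inequality, this is at most the
$N'$th power of the average of $\varphi$ over the unused addresses. By
Hoeffding's lemma \citep{hoeffding1963}, that average is at most
$e^{\lambda^2/8}$. Hence
\[
 \E\max_\omega S_\omega\le\inf_{\lambda>0}\Big(\frac{b\log2}\lambda+\frac{\lambda N}8\Big)
 \le\sqrt{Nb/2}.
\]
Finally,
$\sum_iF_{\hat\omega}(a_i,\theta_i)\ge N'\bar F_{\hat\omega}-\max_\omega S_\omega$,
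because the visited sites contribute nonnegative terms.
\end{proof}

In the next two proofs, expectations include the random choice of the problem.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\emph{The problem.} Let $q$ be the largest integer with $1+q+\dots+q^L\le K$.
Then $q\ge2$ and $q\ge\lfloor(K/2)^{1/L}\rfloor\ge K^{1/L}/4$. Assign distinct
classes to the nodes of the complete $q$-ary tree of height $L$, whose leaves
have height $0$. Each remaining class is a point mass at its prototype. For a
leaf $j$, let $j(t)$ be its ancestor at height $t$, with $j(0)=j$, and put
\[
 z(j)=\sum_{t=0}^L(L+1-t)\,e_{j(t)} .
\]
This is a tag, since $\|z(j)\|^2\le(L+1)^3\le(L+1)^2\log_2K\le\tau^2$.

The ordinary pool has $\lceil16(Kn+m)/\varepsilon\rceil$ sites. Each internal
node $k$, of height $h\ge1$, has its own pool of $N=\lfloor qs^2/1056\rfloor$
sites. The mark of such a site is a uniform leaf $j$ below $k$, and its drop is
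$\sum_{t<h}(h-t+1)e_{j(t)}$.

An observation from a leaf $j$ visits a uniform ordinary site $i$ and equals
$x(a_i,z(j))$. Put $\beta=4\gamma/\varepsilon\le1$. With probability $\beta$, an
observation from an internal node $k$ visits a uniform site $i$ of the pool of
$k$ and equals $x(a_i,z(\theta_i))$. Otherwise it is the prototype of $k$.

Choose any priors with $\pi_0=0$ that are equal on the leaves, give the leaves
total mass at least $1-\varepsilon/16$, and satisfy $\pi_k\le n/m$ at internal
nodes. Under the additional conditions of the theorem, equal priors qualify,
because $q^L/K\ge1-1/q$.

\emph{Margins and norms.} By \eqref{eq:scores}, leaf $j$ wins with unit margin at
its own points. At a point from the pool of a node $k$ of height $h$, class $k$
has score $L+1-h$. The lower nodes on the path have score $L-h$, and all other
classes have score at most $L-h$. So the margin is again one.

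Fix a node $k$. A site in the pool of its ancestor at distance $t\ge1$
contributes $(t+1)^2$ to $U_k$ with probability $q^{-t}$, and otherwise nothing.
No other site contributes. Thus
\[
 \E U_k\le\frac Nq\sum_{t\ge1}(t+1)^22^{1-t}=\frac{22N}q\le\frac{s^2}{48},
\]
and every term is at most $(L+1)^2$. Hence \eqref{eq:good} applies, and every
good problem belongs to $\cM(K,s)$. Note that $1/(16K)\le\varepsilon/16$.

\emph{Coverage forces acceptance at unused addresses.} Let $\cT$ be the record of
all the observations, which determines all the regions. Fix an internal node $k$.
Let $\psi$ be the probability, given $\cT$, that $x(a,z(j))\in\hC_k$ for a
uniform unused address $a$ and an independent uniform leaf $j$ below $k$. Let $V$
be the visited fraction of the pool of $k$. Let $R$ be the fraction of its sites
with $x(a_i,z(\theta_i))\notin\hC_k$.

We have $\cR_k^+\ge\beta R$ and $R\le1$. Validity on good problems and
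Lemma~\ref{lem:fresh} with $b=0$ give
\[
 \E[(1-V)(1-\psi)]\le\E R\le\frac\gamma\beta+\frac1{16K}\le\frac{5\varepsilon}{16}.
\]
The number of visits to the pool is a sum of independent indicators. For small
$c$, its mean is $\beta(n+m\pi_k)\le8\gamma n/\varepsilon\le N/8$. By
\eqref{eq:chernoff}, $\PP(V>1/2)\le e^{-N/4}$, which is at most
$1/(8K)\le\varepsilon/8$ for large $C$. Therefore
\[
 \E(1-\psi)\le2\,\E[(1-V)(1-\psi)]+\PP(V>1/2)\le\frac{12\varepsilon}{16}.
\]

\emph{The ambiguity.} At most a fraction $\varepsilon/16$ of the ordinary pool is
visited. Apply Lemma~\ref{lem:fresh} to that pool, with $F(a)$ the fraction of
leaves $j$ below $k$ for which $x(a,z(j))\in\hC_k$. Then $\bar F=\psi$. If $k$
has height $h$, we obtain
\[
 \E\Big[q^{-h}\sum_{\text{leaves $j$ below $k$}}P_j(\hC_k)\Big]
 \ge\Big(1-\frac\varepsilon{16}\Big)\E\psi\ge1-\frac{13\varepsilon}{16}.
\]
The same final bound holds for a leaf $k$, since
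$\E P_k(\hC_k)\ge1-\gamma-1/(16K)$. There are $q^{L-h}$ nodes of height $h$, and
each leaf has prior at least $(1-\varepsilon/16)q^{-L}$. Summing over the $L+1$
heights gives $\E\,\cA\ge(1-14\varepsilon/16)(L+1)$. The problems that are not
good contribute at most $1/16\le\varepsilon(L+1)/16$. So some good problem has
expected ambiguity at least $(1-15\varepsilon/16)(L+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{The problem.} Call the first $K'=\lfloor K/2\rfloor\ge16L$ classes
\emph{hidden} and the others \emph{common}. For a set $G$ of $8L+1$ hidden
classes and a common class $j$, let $z(G,j)=\mathbf1_G+2e_j$. This is a tag,
since its squared norm is $8L+5\le\tau^2$.

There is one \emph{exceptional} pool, with $N=\lfloor K's^2/(384L)\rfloor$ sites.
The ordinary pool has $N+4(\ell+m)$ sites. An exceptional mark is a pair $(D,j)$,
where $D$ is a uniform set of $8L$ hidden classes and $j$ is an independent
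uniform common class. Its drop is $\mathbf1_D+2e_j$. For small $c$, the
hypothesis implies
\begin{equation}\label{eq:budget}
 \gamma\ell+b\le N/512,\qquad\text{and hence}\qquad\sqrt{b/(2N)}\le1/32 .
\end{equation}

An observation from a common class $j$ visits a uniform ordinary site $i$, draws
an independent uniform $G$, and equals $x(a_i,z(G,j))$. With probability
$\beta=8\gamma$, an observation from a hidden class $k$ visits a uniform
exceptional site $i$. If the mark $(D,j)$ of that site has $k\notin D$, the
observation is $x(a_i,z(D\cup\{k\},j))$. In all other cases it is the prototype
of $k$.

Each hidden class has prior $\min\{1,\ell/m\}/K$. The common classes share the
remaining mass, which is at least $1/2$, equally. The priors are all equal when
$m\le\ell$.

\emph{Margins and norms.} The score vector is $\mathbf1_G+2e_j$ at a point of the
common class $j$, and it is $e_k$ at every point of the hidden class $k$. So the
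margin is one. We have $\E U_k=8LN/K'$ for hidden $k$ and $\E U_k\le4N/K'$ for
common $k$. Both are at most $s^2/48$, and all terms are at most $4$. Hence
\eqref{eq:good} applies, and every good problem belongs to $\cM(K,s)$.

\emph{Coverage forces acceptance at unused addresses.} Fix a hidden class $k$.
Let $\cT$ be the record of the test sample and of the labeled observations
available for $\hC_k$. It determines the region $\mathcal C_\omega$ that would be
returned on receiving each message $\omega$, and
$\hC_k=\mathcal C_{\hat\omega_k}$. Let $\psi_\omega$ be the probability, given
$\cT$, that $x(a,z(G,j))\in\mathcal C_\omega$. Here $a$ is a uniform unused
address, $G$ is uniform subject to $k\in G$, and $j$ is a uniform common class,
all independent. Write $\psi=\psi_{\hat\omega_k}$.

The expected number of exceptional visits in $\cT$ is at most
$\beta(\ell+\ell/2)=12\gamma\ell$. By \eqref{eq:budget}, the visited fraction $V$
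of the exceptional pool has $\E V\le1/8$. Define
\[
 F_\omega(a,(D,j))=\mathbf1\big\{k\notin D,\ x(a,z(D\cup\{k\},j))\notin\mathcal C_\omega\big\}.
\]
We have $\PP(k\notin D)=1-8L/K'\ge1/2$. Given $k\notin D$, the set $D\cup\{k\}$
is uniform among the sets $G$ that contain $k$. Thus
$\bar F_\omega\ge(1-\psi_\omega)/2$. The average $R$ of $F_{\hat\omega_k}$ over
the exceptional pool satisfies $\cR_k^+\ge\beta R$ and $R\le1$, so
$\E R\le1/8+1/(16K)$. Lemma~\ref{lem:fresh} gives
\[
 \frac12\,\E[(1-V)(1-\psi)]\le\frac18+\frac1{16K}+\frac1{32}\le\frac3{16}.
\]
It follows that $\E(1-\psi)\le3/8+\E V\le1/2$.

\emph{The ambiguity.} Apply Lemma~\ref{lem:fresh} to the ordinary pool, of which
at most a quarter is visited. Let $F_\omega(a)$ be the probability that
$x(a,z(G,j))\in\mathcal C_\omega$ for uniform $G\ni k$ and uniform common $j$.
Then $\bar F_\omega=\psi_\omega$. Consequently, a new test point from a common
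class with $k\in G$ falls in $\hC_k$ with probability at least
$\frac34\cdot\frac12-\frac1{32}\ge\frac14$. Hence
\[
 \E\,Q(\hC_k)\ge\frac12\cdot\frac{8L+1}{K'}\cdot\frac14 .
\]
Summing over the $K'$ hidden classes gives $\E\,\cA\ge L+1/8$. The problems that
are not good contribute at most $1/16$. So some good problem has expected
ambiguity greater than $L$.
\end{proof}

Theorem~\ref{thm:poly} uses a form of the compression bound of
\citet{littlestone1986}.

\begin{lemma}\label{lem:compress}
Let $\hat\mu$ be the empirical measure of $M\ge10T$ independent points from
$\mu$. Consider a list of at most $e^\Lambda$ random sets. Suppose that each is
determined by at most $T$ of the points, with fixed indices, and by data
independent of the sample. Any set $\hat S$ selected from the list satisfies
$\E\mu(\hat S)\le\frac32\E\hat\mu(\hat S)+3\Lambda/M$.
\end{lemma}

\begin{proof}
For a set $S$ on the list, condition on the variables that determine it. At least
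$0.9M$ independent points remain. The conditional mean of $e^{-M\hat\mu(S)/2}$ is
therefore at most $\exp\{-0.9(1-e^{-1/2})M\mu(S)\}\le e^{-M\mu(S)/3}$. Thus
$Z_S=M\mu(S)/3-M\hat\mu(S)/2$ has $\E e^{Z_S}\le1$. Jensen's inequality gives
$\E\max_SZ_S\le\Lambda$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Note that $1\le r\le K-1$. Let $\widehat Q$ be the empirical test measure. For
$J\subset[K]\setminus\{k\}$, put
$S_k(J)=\{x:g_k(x)>g_j(x)\text{ for all }j\in J\}$. Let $J_k$ be a uniform
$r$-subset of $[K]\setminus\{k\}$. At any $x$, a uniform $(r+1)$-subset of $[K]$
has at most one member with strictly largest score. The probability that this
member is $k$ equals $\frac{r+1}K\PP\{x\in S_k(J_k)\}$. Hence
$\sum_k\PP\{x\in S_k(J_k)\}\le K/(r+1)\le L/2$. For each test sample we can
therefore fix $J_1,\dots,J_K$ with
\begin{equation}\label{eq:rivals}
 \sum_k\widehat Q(S_k(J_k))\le L/2 .
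\end{equation}

Fix $k$ and $j\in J_k$, and let $v=g_k-g_j$. Start from $f=0$ and make the
following updates as long as one is possible. Add $\Phi(y)$ to $f$ if $y$ is a
class-$k$ training point with $f(y)\le1$. Subtract $\Phi(y)$ if $y$ is a test
point with $v(y)\le0$ and $f(y)>1$. The quantity $\|f-2v\|^2$ starts at no more
than $16s^2$, and each update changes it by $\pm2\{f(y)-2v(y)\}+1\le-1$. So there
are at most $\lfloor16s^2\rfloor$ updates.

The intersection over $j\in J_k$ of the final sets $\{f>1\}$ has the form
\eqref{eq:poly}. It contains all class-$k$ training points, and the test points
it contains lie in $S_k(J_k)$. Thus $\hC_k$ is almost surely a candidate, and
\eqref{eq:rivals} gives $\sum_k\widehat Q(\hC_k)\le L/2$.

Each candidate uses at most $T=r\lfloor16s^2\rfloor\le32s^2K/L$ points. There are
at most $(2n+2m+1)^T\le e^\Lambda$ choices of indices and coefficients. The
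hypotheses imply $m\ge384$, hence $\Lambda\ge6T$ and $n,m\ge10T$. Apply
Lemma~\ref{lem:compress} to the complements of the candidates under $P_k$, and to
the candidates under $Q$. This gives
\[
 \E\,\cR_k^+\le\frac{3\Lambda}n\le\gamma,\qquad
 \E\,\cA\le\frac32\cdot\frac L2+\frac{3K\Lambda}m\le L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For the upper bound, take $L=\lceil3\log K/\log\rho\rceil\le4\log K/\log\rho$.
Then $K^{1/L}\le\rho^{1/3}$, and $3L\le12\log K\le\rho^{2/3}$ for large $K$. So
Theorem~\ref{thm:cascade} applies.

For the first lower bound, take $L=\lfloor\log K/(2\log\rho)\rfloor$. If $L\ge1$,
then $K^{1/L}\ge\rho^2$, and for large $K$ Theorem~\ref{thm:tree} applies with
$\varepsilon=1/2$. It gives $\E\,\cA>(L+1)/2\ge\log K/(4\log\rho)$.

For the second lower bound, take $L=\lfloor c'\min\{s^2,K/\rho\}\rfloor$ with a
small absolute constant $c'$. If $L\ge1$, Theorem~\ref{thm:local} applies with
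$\ell=n$ and $b=0$. In either case, if $L=0$, the claim follows because validity
implies $\E\,\cA\ge1-\gamma\ge7/8$ whenever $\pi_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $d=\lfloor s^2/(9h^2)\rfloor-1$. The hypotheses give $d\ge s^2/(18h^2)$ and
$(q-1)d\ge3n$. Index the classes by $k=(k_1,\dots,k_h)\in[q]^h$. A point consists
of $h$ blocks $(i_t,j_t,a_t,\eta_t)$, where $i_t\ne j_t$ belong to $[q]$,
$a_t\in[d]$ and $\eta_t\in\{\pm1\}$. Let $Q$ be uniform on these points. Embed
them by Lemma~\ref{lem:embed}, using the unit vectors
\[
 \xi=(3h)^{-1/2}\big(e_{i_t}+e_{j_t},\ \eta_te_{(i_t,a_t)}\big)_{t\le h}.
\]
Draw independent uniform signs $\theta_{t,i,a}$, and put
$w_k=\sqrt{3h}\,\big(e_{k_t},\ \sum_a\theta_{t,k_t,a}e_{(k_t,a)}\big)_{t\le h}$.
The resulting scores have $\|g_k\|^2\le9h^2(1+d)\le s^2$ and
\[
 g_k(x)=\sum_{t=1}^h\big[\mathbf1\{k_t=j_t\}+\mathbf1\{k_t=i_t\}(1+\eta_t\theta_{t,i_t,a_t})\big].
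\]
Define $Y_t(x)=i_t$ if $\eta_t=\theta_{t,i_t,a_t}$, and $Y_t(x)=j_t$ otherwise.
Then class $Y(x)$ wins with unit margin. For every $\theta$, $Y$ is uniform on
$[q]^h$ under $Q$. Setting $P_k=Q(\,\cdot\mid Y=k)$ therefore gives a problem in
$\cM(K,s)$ with $Q=K^{-1}\sum_kP_k$.

Fix $k$. An observation from $P_k$ can be generated independently in each block
as follows. A fair coin decides whether $i_t=k_t$ or $j_t=k_t$. The other symbol
and $a_t$ are drawn uniformly. Then $\eta_t$ is set to $\theta_{t,i_t,a_t}$ in
the first case and to $-\theta_{t,i_t,a_t}$ in the second. In particular, the
triples $(i_t,j_t,a_t)$ are independent of $\theta$.

Let $\cT$ contain the triples of the class-$k$ sample, the signs that they use,
and all signs $\theta_{t,k_t,a}$. Let it also contain the test sample and the
random numbers of the procedure, both of which are independent of $\theta$. Then
$\cT$ determines $\hC_k$, and the unrevealed signs remain independent and
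uniform.

Let $W(x)$ be the number of blocks of $x$ whose sign $\theta_{t,i_t,a_t}$ is
unrevealed. The measure $\E[P_k\mid\cT]$ has density
$f(x)=K\,\PP\{Y(x)=k\mid\cT\}$ with respect to $Q$, and $f(x)$ is either $0$ or
$K2^{-W(x)}$. Under this measure the triples have the product law described
above. In each block, at most $n$ of the $(q-1)d$ signs with $i\ne k_t$ have been
revealed. So the blocks contribute to $W$ independently, each with probability at
least $\frac12\{1-n/((q-1)d)\}\ge\frac13$. Consequently,
\[
 \int f^2\,dQ=K\int2^{-W}f\,dQ\le K(5/6)^h .
\]
Validity and the Cauchy--Schwarz inequality now give
\[
 1-\gamma\le\E\int_{\hC_k}f\,dQ\le\big\{K(5/6)^h\,\E\,Q(\hC_k)\big\}^{1/2}.
\]
Squaring and summing over $k$ shows that $\E\,\cA\ge(1-\gamma)^2(6/5)^h$ on
average over $\theta$. The same bound thus holds for some $\theta$.
\end{proof}

\end{document}
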